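\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\F}{\mathcal F_\tau}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}

\begin{document}

\begin{frontmatter}

\title{Sharp limits of weighted least squares estimators for the Parzen tail index on a fixed percentile interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted least squares (WLS) estimators of the Parzen tail index fit a logarithm and a truncated cosine series to the log density-quantile function on a fixed percentile interval $[a,b]$. They are known to be consistent when the true series terminates. For $a+b\le1/2$, we determine how far this extends to series with coefficients bounded by $Me^{-\tau k}$. The nonnegative weights and the truncation order are nonrandom but may vary with the sample size. Consistency on the whole class can be achieved if and only if $\sinh\tau>\tan\pi a$. For ordinary least squares, $\tan\pi a$ is replaced by the harmonic mean of $\tan\pi a$ and $\tan\pi b$. Above the threshold we find the best exponent in the uniform rate of convergence and show that the indicator weight of a subinterval attains it. For every $\tau>0$, another linear function of the same responses outperforms all these estimators. For unsmoothed spacings the weights and the order are otherwise unrestricted. The results also cover convolution kernels of bandwidth $O(n^{-1/4})$, under a condition that prevents the regression from resolving details finer than the bandwidth.
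\end{abstract}

\end{frontmatter}

\section{Introduction and main results}

Regression over a fixed range of percentiles makes it possible to estimate the heaviness of a tail without using the most extreme observations. Let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of $n$ independent observations with distribution function $F$, density $f$ and quantile function $Q$. Parzen (1979, 2004) described the left tail by writing the density-quantile function as $fQ(u)=u^\nu L(u)$, with $L$ slowly varying at zero. Holan and McElroy (2010) expanded $\log L$ in cosines,
\begin{equation}\label{model}
\log fQ(u)=\nu\log u+\theta_0+2\sum_{k=1}^\infty\theta_k\cos(2\pi ku),\qquad 0<u<1/2,
\end{equation}
and estimated the tail index $\nu$ by ordinary least squares (OLS). The right tail is treated by changing the sign of the observations.

AL-Najafi and Viharos (2020) introduced weights into this regression. Fix $0<a<b<1/2$, put $u_j=j/n$ for $j\in J:=\{\lceil na\rceil,\ldots,\lfloor nb\rfloor\}$, and let $y_j$ be an estimate of $\log fQ(u_j)$. Given weights $w_j\ge0$ and an order $p\ge1$, their estimator $\widehat\nu$ is the first coordinate of the minimizer of
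\begin{equation}\label{wls}
\sum_{j\in J}w_j\Big(y_j-\nu\log u_j-\theta_0-2\sum_{k=1}^p\theta_k\cos(2\pi ku_j)\Big)^2 .
\end{equation}
They studied consistency and asymptotic normality for $w_j=R(u_j)$ with a fixed function $R$, assuming that the series in (\ref{model}) terminates and that $p$ is fixed and exceeds its length.

We ask how much of the nonterminating model (\ref{model}) this method can handle when both the weights and the order may depend on $n$. Fix $M>0$ and a compact interval in $(0,\infty)$. For $\tau>0$, let $\F$ be the class of distributions satisfying (\ref{model}) with $\nu$ in that interval, $\theta_0\in\mathbb R$ and
\[|\theta_k|\le Me^{-\tau k},\qquad k\ge1.\]
We assume throughout that $a+b\le1/2$. This holds for every interval used numerically by AL-Najafi and Viharos; see also the remark at the end of Section~\ref{sec:proofs}.

With $D_i:=X_{i+1,n}-X_{i,n}$, the responses are
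\begin{equation}\label{resp}
y_j=-\log\Big(n\sum_{|i|\le m}K_iD_{j+i}\Big),
\end{equation}
where the integer $m\ge0$ and the numbers $K_i$ may depend on $n$ and satisfy

\bigskip\noindent
$(K)$ $K_i=K_{-i}\ge0$, $\sum_iK_i=1$, $\max_iK_i=O(1/(m+1))$ and $m=O(n^{3/4})$.

\bigskip
The choice $m=0$ gives unsmoothed spacings. If $K$ is a continuous symmetric density supported on $[-1,1]$, the kernel estimator $\int h_n^{-1}K((t-u_j)/h_n)\,dQ_n(t)$ of $Q'(u_j)$, with $Q_n$ the empirical quantile function, leads to (\ref{resp}) up to an additive constant that does not affect $\widehat\nu$. It satisfies $(K)$ when $nh_n\to\infty$ and $nh_n^4=O(1)$. On the regression we impose the following condition.

\bigskip\noindent
$(W)$ The weights $w_j=w_{j,n}\ge0$ and the order $p=p_n\ge1$ are nonrandom, and (\ref{wls}) has a unique minimizer for large $n$. Moreover, either $m=0$ for all $n$, or $J$ can be cut into blocks of at least $N_n$ consecutive indices such that $(m+1)p^3/N_n\to0$ and $w_i\le Cw_j$ whenever $i$ and $j$ are in the same block, with $C$ independent of $n$.

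\bigskip
For every kernel satisfying $(K)$, this allows orders up to $n^{1/20}$ together with $\lfloor n^{1/20}\rfloor$ blocks of nearly equal length carrying unrelated weights. For $a<c\le b$, we call the weights \emph{balanced on $[a,c]$} if they stay between two positive constants for $u_j\le c$ and vanish for $u_j>c$. The OLS weights are balanced on $[a,b]$.

Limits are taken as $n\to\infty$ unless another variable is indicated. The first theorem gives the range of consistency.

\begin{thm}\label{t1}
Assume $a+b\le1/2$ and $(K)$.

(i) There are weights and orders satisfying $(W)$ such that $\widehat\nu\overset P\longrightarrow\nu$ for every $F\in\F$ if and only if
\[\sinh\tau>\tan\pi a.\]

(ii) This can be achieved with weights balanced on $[a,b]$ if and only if
\[\sinh\tau>\frac2{\cot\pi a+\cot\pi b}.\]

(iii) Define $\tau_0>0$ and $\phi_0\in(0,\pi/2)$ by $\sinh\tau_0=\tan\pi a$ and $\cos\phi_0=\cos(2\pi a)/\cos(\pi a)$. Take any $n$, any $p\ge1$ and any nonnegative weights for which (\ref{wls}) has a unique minimizer, and use the exact responses $y_j=\log fQ(u_j)$. Then $|\widehat\nu-\nu|\ge C_aMp$ for at least one of the four sequences
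\[\theta_k=M(\pm1)^ke^{-k\tau_0}\cos k\phi_0,\qquad\theta_k=M(\pm1)^ke^{-k\tau_0}\sin k\phi_0,\]
where $C_a>0$ depends only on $a$.
\end{thm}

Part (iii) shows that the failure in (i) is already present in the deterministic part of the error, which is the same for every estimator of $fQ$.

We say that an estimator $\bar\nu$ \emph{achieves} $\kappa>0$ if $n^{\kappa/2}(\bar\nu-\nu)\to0$ in probability, uniformly over $\F$. For $a<c\le b$, set
\[g_1(c):=\log\frac{\sin\pi c+\sin\pi a}{\sin\pi c-\sin\pi a},\]
\[g_2(c):=\begin{cases}
\arsinh\dfrac{\sinh\tau}{\sin\pi(c-a)},&\text{if }\tanh^2\dfrac\tau2\le\tan\pi a\tan\pi c,\\[3mm]
\arcosh\dfrac{2\cosh\tau-\cos2\pi a-\cos2\pi c}{\cos2\pi a-\cos2\pi c},&\text{otherwise},
\end{cases}\]
and
\[\kappa(c):=1-\frac{g_1(c)}{g_2(c)},\qquad\kappa^*:=\sup_{a<c\le b}\kappa(c).\]
We shall see that $\kappa^*=0$ if $\sinh\tau\le\tan\pi a$. Otherwise the supremum is positive and attained.

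\begin{thm}\label{t2}
Assume $a+b\le1/2$ and $(K)$.

(i) If $\kappa(c)>0$, the weights are balanced on $[a,c]$ and $p=\lceil\log n/(2g_2(c))\rceil$, then $\widehat\nu$ achieves every $\kappa\in(0,\kappa(c))$.

(ii) For such weights, no orders satisfying $(W)$ make $\widehat\nu$ achieve any $\kappa>\kappa(c)$.

(iii) No weights and orders satisfying $(W)$ make $\widehat\nu$ achieve any $\kappa>\kappa^*$.
\end{thm}

Above the threshold, the best WLS rate is therefore $n^{-\kappa^*/2+o(1)}$. As far as the exponent is concerned, the whole benefit of weighting is obtained by running OLS on a suitable subinterval. Neither the threshold nor this exponent is forced by the data.

\begin{thm}\label{t3}
Assume $a+b\le1/2$ and $(K)$. For every $\tau>0$ there are nonrandom coefficients $\check\lambda_{j,n}$ such that $\check\nu=\sum_{j\in J}\check\lambda_{j,n}y_j$ achieves some $\kappa>\kappa^*$.
\end{thm}

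Thus no WLS estimator satisfying $(W)$ is rate optimal on any of the classes $\F$. We do not identify the minimax rate among all estimators, and we do not treat weights or orders chosen from the data.

\section{Classical tail index estimation and extrapolation}

The estimator of Hill (1975) uses a vanishing fraction of extreme observations. Lower bounds in that setting are due to Hall and Welsh (1984) and, for adaptive estimation, to Carpentier and Kim (2015). Those bounds concern all estimators over classes defined by a second order condition at the end of the support. Theorems~\ref{t1} and~\ref{t2} concern one family of estimators on a fixed percentile interval. The closest work is that of Holan and McElroy (2010) and AL-Najafi and Viharos (2020), together with the version for the log quantile function by AL-Najafi, Stach\'o and Viharos (2021). We know of no earlier consistency threshold or optimal rate for these regressions with a nonterminating series.

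Estimating $\nu$ from $[a,b]$ is an extrapolation problem, and the substitution $x=\cos2\pi u$ makes it a polynomial one. Demanet and Townsend (2019) proved that, given enough samples, unweighted polynomial least squares extrapolates at an essentially optimal rate when the function is analytic in an ellipse whose foci are the endpoints of the sampling interval. Here the foci are $\pm1$ and the sampling interval lies strictly between them. Our results show that the conclusion then changes, and that nonnegative weights cannot restore optimality.

Several ideas in the proofs are classical. The use of logarithmic potentials to find where polynomial interpolants converge, including the explanation of Runge's phenomenon, is developed in Walsh (1935). Identity (\ref{second}) below adapts the standard formula for functions of the second kind associated with orthogonal polynomials (Stahl and Totik, 1992). For Green functions and balayage we refer to Saff and Totik (1997). The additional steps are bounds that hold uniformly over all nonnegative weights (Lemma~\ref{l1}) and the solution of the resulting extremal problem (Lemma~\ref{l6}).

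\section{Comparison of weight functions}

\subsection{Consistency thresholds}

The weight functions examined by AL-Najafi and Viharos (2020) are $1+\cos u$, $e^{-u}$, $-\log u$, $1/u$ and $u/300$. All are balanced on $[a,b]$, so they have the same threshold and exponent as OLS. Table~\ref{tab} lists the thresholds for the four intervals of that paper. On the scale of $\sinh\tau$, the best weights improve on OLS by a factor strictly between 1 and 2.

\begin{table}[!h]
\centering
\caption{Values that $\tau$ must exceed for consistency on $\F$.}\label{tab}
\begin{tabular}{l|cc}
\hline
&balanced on $[a,b]$&best nonnegative weights\\\hline
$a=0.1,\ b=0.4$&0.558&0.319\\
$a=0.1,\ b=0.3$&0.504&0.319\\
$a=0.2,\ b=0.3$&0.846&0.674\\
$a=0.001,\ b=0.4$&0.00628&0.00314\\\hline
\end{tabular}
\end{table}

\subsection{Rates of convergence}

The gain in the exponent can be larger. For $a=0.1$, $b=0.4$ and $\tau=0.6$, the formulas give $\kappa(0.4)\approx0.067$ and $\kappa(0.16)\approx0.215$. Discarding four fifths of the percentiles more than triples the exponent in this case.

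\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for an inequality up to a constant independent of $n$ and $p$, and $\|\cdot\|_S$ for the supremum norm on $S$. Put
\[x_j=\cos2\pi u_j,\quad\alpha=\cos2\pi b,\quad\beta=\cos2\pi a,\quad I=[\alpha,\beta].\]
Since $a+b\le1/2$, we have $I\subset[-\beta,\beta]$. In the variable $x=\cos2\pi u$, the right side of (\ref{model}) is $\nu\ell(x)+\theta_0+\varphi(x)$, where
\[\ell(x)=\log\frac{\arccos x}{2\pi},\qquad\varphi(x)=2\sum_{k\ge1}\theta_kT_k(x)\]
and the $T_k$ are the Chebyshev polynomials.

The function $-\ell$ maps the upper half-plane into the strip $0<\im z<\pi/2$ and is real on $(-1,1)$. Its Nevanlinna representation is therefore
\begin{equation}\label{pick}
\ell(x)=\ell(0)-\int_{|s|>1}\Big(\frac1{s-x}-\frac1s\Big)\rho(s)\,ds,\qquad0<\rho\le\frac12,
\end{equation}
with $\rho(s)=1/2$ for $s>1$ and $\rho(s)=\pi^{-1}\arctan(\pi^{-1}\arcosh|s|)$ for $s<-1$. In particular, $\ell^{(k)}<0$ on $(-1,1)$ for odd $k$. By Rolle's theorem, $\ell$ minus a polynomial of degree at most $p$ has at most $p+2$ zeros in $(-1,1)$, counted with multiplicity, and at most $p+1$ if $p$ is even. Hence (\ref{wls}) has a unique minimizer whenever $p+3$ weights are positive.

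Let $r$ be $\ell$ minus its weighted least squares polynomial of degree at most $p$. Then
\[\widehat\nu=\sum_j\lambda_jy_j,\qquad\lambda_j=\frac{w_jr(x_j)}{\sum_iw_ir(x_i)^2}.\]
Write $\lambda(\psi)=\sum_j\lambda_j\psi(x_j)$ and $\C(z)=\sum_j\lambda_j/(z-x_j)$. The functional $\lambda$ annihilates polynomials of degree at most $p$, and by (\ref{pick}),
\begin{equation}\label{norm}
1=\lambda(\ell)=-\int_{|s|>1}\C(s)\rho(s)\,ds.
\end{equation}

With exact responses, $\widehat\nu-\nu=\lambda(\varphi)$. This error is governed by $\C$ near the ellipse $\Gamma=\Gamma_\tau:=\{\cosh(\tau+i\phi):\phi\in\mathbb R\}$. For $0<\tau'<\tau$, the functions $\varphi$ arising from $\F$ are analytic and uniformly bounded on and inside $\Gamma_{\tau'}$. Cauchy's formula gives
\begin{equation}\label{biasup}
\sup_{\F}|\lambda(\varphi)|\lesssim\max_{\Gamma_{\tau'}}|\C|.
\end{equation}
Conversely, let $\varphi'$ and $\varphi''$ denote the series with coefficients $Me^{-ks}\cos k\phi$ and $Me^{-ks}\sin k\phi$, both allowed in $\F$ if $s\ge\tau$. Summing the geometric series yields
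\begin{equation}\label{biaslow}
\lambda(\varphi')-i\lambda(\varphi'')=M\sinh(s+i\phi)\,\C(\cosh(s+i\phi)).
\end{equation}

For an interval $S=[\gamma,\gamma']\subset(-1,1)$, let $\sigma(z)=\sqrt{(z-\gamma)(z-\gamma')}$, with $\sigma(z)\sim z$ at infinity, and put
\[\Phi(z)=\frac{2z-\gamma-\gamma'+2\sigma(z)}{\gamma'-\gamma},\qquad g_S=\log|\Phi|.\]
Thus $g_S$ is the Green function of the complement of $S$ with pole at infinity. For real $|s|\ge1$, both $\sigma(s)$ and $\Phi(s)$ have the sign of $s$. With $x=\frac{\gamma+\gamma'}2+\frac{\gamma'-\gamma}2\cos\vartheta$, $0\le\vartheta\le\pi$, we have the standard formulas
\begin{equation}\label{cheb}
\frac{\sigma(z)}{z-x}=1+2\sum_{k\ge1}\frac{\cos k\vartheta}{\Phi(z)^k},\qquad\int_S\frac{\sin(k+1)\vartheta}{z-x}\,dx=\frac\pi{\Phi(z)^{k+1}}.
\end{equation}

The first lemma says that nonnegative weights force $|\C|$ to behave like the reciprocal of a polynomial with real zeros.

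\begin{lem}\label{l1}
Let $p\ge1$, let the weights be nonnegative, and suppose that (\ref{wls}) has a unique minimizer. Let $S\subset I$ be a closed interval containing every $x_j$ with $w_j>0$. There are $A>0$ and a monic polynomial $P$ of degree $p+1$ or $p+2$, with all zeros in $S$, such that $\A:=A/|P|$ has the following properties.

(a) $|\im z|^2\A(z)\lesssim|\C(z)|$ on bounded subsets of $\mathbb C\setminus\mathbb R$.

(b) $\max\{\A(1),\A(-1)\}\gtrsim p$ and $\int_{1<|s|<2}\A(s)\rho(s)\,ds\gtrsim1$.

(c) If $p$ is even, then $\C$ has constant sign on $\{s\in\mathbb R:|s|\ge1\}$, and $|\C|\gtrsim\A$ on $[1,2]$.

\noindent Moreover, $\|\lambda\|_1\gtrsim e^{\eta p}$ for some $\eta>0$. The constants depend only on $a$ and, in (a), on the bounded set.
\end{lem}

\noindent{\bf Proof.} Let $P$ be the monic polynomial whose zeros are those of $r$ in $S$, with multiplicity. Then $\deg P\le p+2$, and $Pr$ does not change sign on $S$. The numbers $\lambda_jP(x_j)$ therefore have a common sign, and they are nonzero whenever $\lambda_j\ne0$. Hence $\lambda(P)\ne0$, which forces $\deg P\ge p+1$. Applying $\lambda$ to $x\mapsto(P(z)-P(x))/(z-x)$ gives
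\begin{equation}\label{second}
P(z)\C(z)=A_0+\sum_j\frac{\lambda_jP(x_j)}{z-x_j},
\end{equation}
where $A_0=0$ if $\deg P=p+1$, and $A_0=\lambda(x^{p+1})\in\mathbb R$ otherwise. Put $A_1=\sum_j|\lambda_jP(x_j)|$ and $A=|A_0|+A_1$.

The imaginary part of (\ref{second}) gives $|P(z)\C(z)|\ge A_1|\im z|/(1+|z|)^2$. Also $|A_0|\le|P(z)\C(z)|+A_1/|\im z|$. These two inequalities prove (a).

For real $|s|\ge1$, (\ref{second}) gives $|\C(s)|\lesssim\A(s)$, so $\int_{|s|>1}\A\rho\gtrsim1$ by (\ref{norm}). If $s\ge s_0\ge1$ and $x\in I$, then $(s-x)/(s_0-x)\ge(s+1)/(s_0+1)$. Consequently
\[\int_{s_0}^\infty\A(s)\,ds\le\frac{s_0+1}p\,\A(s_0),\]
and likewise on the negative half-line. Taking $s_0=1$ proves the first part of (b). Taking $s_0=2$ proves the second, since $\A$ decreases in $|s|$ on each half-line and so $\A(\pm2)\lesssim\int_{1<|s|<2}\A\rho$.

If $p$ is even, then $\deg P=p+1$ is odd and $A_0=0$, so (c) follows from (\ref{second}).

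Finally, let $z_1=\beta+i(1-\beta)/2$ and $e^{-\eta}=1-(1-\beta)/4$. For $|x|\le\beta$ we have $|z_1-x|\le e^{-\eta}(1-x)$ and $|z_1+x|\le e^{-\eta}(1+x)$. Thus $\A(\pm z_1)\ge e^{\eta p}\A(\pm1)$. Since $|\C(\pm z_1)|\lesssim\|\lambda\|_1$, the last assertion follows from (a) and (b). \quad$\square$

\begin{lem}\label{l2}
For every closed interval $S\subset I$ of length $|S|>0$, we have $\|r'\|_S\lesssim p^2|S|^{-1}\|r\|_S$, with a constant independent of $S$ and of the weights.
\end{lem}

\noindent{\bf Proof.} Let $k$ be the odd member of $\{p+1,p+2\}$. By (\ref{pick}) and (\ref{cheb}), for $l\ge k$ the coefficient of $\cos l\vartheta$ in the expansion of $r$ on $S$ is
\[r_l=-2\int_{|s|>1}\frac{\rho(s)\,ds}{\sigma(s)\Phi(s)^l}.\]
For $l=k$ the integrand is positive. Since $g_S(s)\ge g_I(1)>0$ for real $|s|\ge1$, we get $|r_l|\le e^{-(l-k)g_I(1)}|r_k|$, while $|r_k|\le2\|r\|_S$. The part of the expansion with $l\ge k$ thus has norm $\lesssim\|r\|_S$ and derivative $\lesssim p^2|S|^{-1}\|r\|_S$. The remaining part is a polynomial of degree below $k$ and norm $\lesssim\|r\|_S$, to which Markov's inequality for derivatives applies. \quad$\square$

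\bigskip
The next lemma reduces the statistical statements to statements about $\lambda$.

\begin{lem}\label{l3}
Assume $(K)$.

(a) For any nonrandom coefficients with $\lambda(1)=0$ and $\lambda(\ell)=1$,
\[\sum_j\lambda_jy_j-\nu=\lambda(\varphi)+O_P(\|\lambda\|_2)\quad\text{uniformly over }\F.\]

(b) Assume $(W)$, let $0<\delta_n\le1$, and fix $F_0\in\F$ with all $\theta_k=0$. If $\widehat\nu-\nu=o_P(\delta_n)$ under $F_0$, then $\|\lambda\|_1=o(\sqrt n\,\delta_n)$ and $p=O(\log n)$. If in addition $\widehat\nu-\nu=o_P(\delta_n)$ under a sequence of members of $\F$ with series $\varphi_n$, then $\lambda(\varphi_n)=o(\delta_n)$.
\end{lem}

\noindent{\bf Proof.} By the representation of R\'enyi (1953), we may take $X_{i,n}=Q(U_i)$ for all $F$ simultaneously, where $U_i=\exp(-\sum_{l=i}^nE_l/l)$ and the $E_l$ are independent standard exponential variables. Let $J'$ be $J$ enlarged by $m$ indices on each side. As $\max_i|U_i-i/n|=O_P(n^{-1/2})$, all the $U_i$ used below lie in a fixed compact subset of $(0,1/2)$ with probability tending to one. On this set the first two derivatives of $\log q$, where $q=Q'=1/fQ$, are bounded uniformly over $\F$.

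The mean value theorem in the variable $\log u$ gives $D_i=U_i^*q(U_i^*)E_i/i$ with $U_i\le U_i^*\le U_{i+1}$. Hence $nD_i=q(i/n)E_i(1+O_P(n^{-1/2}))$, uniformly in $i\in J'$ and $F$. For $|i|\le m$,
\[\frac{q(u_j+i/n)}{q(u_j)}=1+\frac{q'(u_j)}{q(u_j)}\frac in+O(n^{-1/2}).\]
Furthermore,
\[\max_{j\in J}\frac{|\sum_iiK_iE_{j+i}|}{n\sum_iK_iE_{j+i}}=O_P(n^{-1/2}).\]
This is immediate if $m\le\sqrt n$. Otherwise we use $\sum_iiK_i=0$ and $K_i\lesssim1/m$. By Bernstein's inequality, with probability tending to one, all the numerators are $O(\sqrt{m\log n})$ and all the denominators exceed $n/2$.

With $\xi_j=\log\sum_iK_iE_{j+i}$, we conclude that, uniformly over $\F$,
\begin{equation}\label{expansion}
\sum_j\lambda_jy_j-\nu=\lambda(\varphi)-\sum_j\lambda_j\xi_j+O_P(\|\lambda\|_1/\sqrt n).
\end{equation}
Let $K^*=\max_iK_i$. If $K^*\le1/2$, then
\[\mathbb Ee^{-\xi_j}=\int_0^\infty\prod_i(1+K_is)^{-1}ds\le\int_0^\infty(1+K^*s)^{-1/K^*}ds=\frac1{1-K^*},\]
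and $\xi^2\le e^\xi+e^{-\xi}-2$ gives $\mathbb E\xi_j^2\le2K^*$. If $K^*>1/2$, then $\mathbb E\xi_j^2$ is bounded, because $e^{\xi_j}$ has mean one and is at least half of a standard exponential variable. So $\mathbb E\xi_j^2\lesssim1/(m+1)$ in both cases. The $\xi_j$ are identically distributed and $2m$-dependent, and $\sum_j\lambda_j=0$. Thus $\sum_j\lambda_j\xi_j$ has mean zero and variance $\lesssim\|\lambda\|_2^2$. Since $\|\lambda\|_1\le\sqrt n\|\lambda\|_2$, this proves (a).

For (b), put $\epsilon_i=\operatorname{sign}r(\cos(2\pi i/n))$ for $i\in J'$. Let $s_i=0$ outside $J'$, and solve
\[s_i+(\nu-1)\sum_{l>i}s_l/l=\epsilon_i,\qquad i\in J',\]
by backward recursion. The $s_i$ are uniformly bounded, by the discrete Gronwall inequality. Replace $E_i$ by $\widetilde E_i=(1+s_i/\sqrt n)E_i$ and mark the resulting quantities with a tilde. The likelihood ratio of the new variables with respect to the old ones has second moment $\prod_i(1-s_i^2/n)^{-1}=O(1)$. By contiguity, the estimator $\widetilde\nu$ computed from them under $F_0$ also equals $\nu+o_P(\delta_n)$.

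Under $F_0$,
\[\log D_i=(\nu-1)\sum_{l>i}\frac{E_l}l+\log\int_0^{E_i/i}e^{(\nu-1)s}ds.\]
Kolmogorov's inequality and $\max_iE_i=O_P(\log n)$ now give $\sqrt n\log(\widetilde D_i/D_i)=\epsilon_i+o_P(1)$, uniformly in $i\in J'$. Call $j$ exceptional if $r(\cos2\pi u)$ vanishes for some $u$ with $|u-u_j|\le m/n$. Uniformly in $j$, the quantity $\sqrt n(y_j-\widetilde y_j)$ has modulus at most $1+o_P(1)$, and it equals $\epsilon_j+o_P(1)$ unless $j$ is exceptional.

The exceptional indices contribute $o(\|\lambda\|_1)$ to $\|\lambda\|_1$. If $m=0$, their coefficients vanish. In the other case of $(W)$, there are at most $(p+2)(2m+1)$ of them. The gaps between the $x_j$ are of exact order $1/n$, so Lemma~\ref{l2} shows that each block contains $\gtrsim N_n/p^2$ indices at which $|r|$ is at least half its maximum over the block. The exceptional share of $\sum|\lambda_j|$ in each block with positive weights is therefore $\lesssim(m+1)p^3/N_n\to0$.

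It follows that $\widehat\nu-\widetilde\nu=(1+o_P(1))\|\lambda\|_1/\sqrt n$, whence $\|\lambda\|_1=o(\sqrt n\,\delta_n)$. Lemma~\ref{l1} then gives $p=O(\log n)$. For the last assertion, subtract (\ref{expansion}) for $F_0$ from (\ref{expansion}) for the given sequence. The terms $\sum_j\lambda_j\xi_j$ cancel. \quad$\square$

\begin{lem}\label{l4}
Let the weights be balanced on $[a,c]$ and let $1\le p=O(\log n)$. Put $S=[\cos2\pi c,\beta]$, $g=g_S$ and $\Lambda_p=\int_{|s|>1}e^{-(p+1)g(s)}\rho(s)\,ds$. Then
\[\|\lambda\|_2\lesssim\frac1{\sqrt n\,\Lambda_p},\qquad|\C(z)|\lesssim\frac{e^{-pg(z)}}{\Lambda_p}\lesssim\A(z)\]
on compact subsets of $\mathbb C\setminus S$. Also $\Lambda_p\lesssim e^{-pg(1)}$, and $\Lambda_p=e^{-pg(1)+o(p)}$ as $p\to\infty$. In particular, for each fixed nonreal $z$,
\begin{equation}\label{ballow}
|\C(z)|\gtrsim e^{p(g(1)-g(z))}.
\end{equation}
\end{lem}

\noindent{\bf Proof.} The midpoint of $S$ is nonnegative, so the minimum of $g(s)$ over real $|s|\ge1$ is $g(1)$. Since $e^{-2g}$ is integrable and $0<\rho\le1/2$, the assertions on $\Lambda_p$ follow. The sequence $\Lambda_p$ is decreasing and log-convex, so $\Lambda_{p+2}\gtrsim\Lambda_p$.

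Let $k\in\{p+1,p+2\}$ be odd. The function $\sin(k+1)\vartheta$ is orthogonal in $L^2(S,dx)$ to polynomials of degree below $k$. By (\ref{pick}) and (\ref{cheb}),
\[\int_S|r|\,dx\ge\Big|\int_Sr(x)\sin(k+1)\vartheta\,dx\Big|=\pi\Lambda_k\gtrsim\Lambda_p.\]
Lemma~\ref{l2} implies $\|r\|_S\lesssim p^2\int_S|r|$ and $\|r'\|_S\lesssim p^4\int_S|r|$. As $p^4/n\to0$, comparison with a Riemann sum gives $n^{-1}\sum_{x_j\in S}|r(x_j)|\gtrsim\Lambda_p$. Therefore
\[\|\lambda\|_2\lesssim\Big(\sum_{x_j\in S}r(x_j)^2\Big)^{-1/2}\lesssim\frac1{\sqrt n\,\Lambda_p}.\]
Applying $\lambda$ to the series in (\ref{cheb}) gives $|\C(z)|\lesssim\|\lambda\|_1e^{-pg(z)}\lesssim e^{-pg(z)}/\Lambda_p$.

The functions $H_n=\log\A+pg+\log\Lambda_p$ are harmonic in $\mathbb C\setminus S$. By Lemma~\ref{l1}(a) and the last bound, $H_n(z)\le O(1)-2\log|\im z|$ on compact sets. Averaging over small discs shows that they are locally bounded above, uniformly in $n$. The integral bound in Lemma~\ref{l1}(b) shows that the maximum of $H_n$ over $[-2,-1]\cup[1,2]$ is bounded below. By Harnack's inequality, the $H_n$ are then locally bounded below as well. This proves the bound on $\A$, and (\ref{ballow}) follows from Lemma~\ref{l1}(a). \quad$\square$

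\begin{lem}\label{l5}
For every closed interval $S\subset(-1,1)$ of positive length, the minimizer of $g_S$ on $\Gamma$ is unique up to complex conjugation. If $S=[\cos2\pi c,\beta]$ with $a<c\le b$, then $g_S(1)=g_1(c)$ and $\min_\Gamma g_S=g_2(c)$. Moreover,
\begin{equation}\label{positive}
\kappa(c)>0\quad\text{if and only if}\quad\sinh\tau>\frac2{\cot\pi a+\cot\pi c}.
\end{equation}
\end{lem}

\noindent{\bf Proof.} For the first assertion, let $0<a<c<1/2$ be arbitrary, $\gamma=\cos2\pi c$, $\beta=\cos2\pi a$ and $S=[\gamma,\beta]$. The level curve $\{g_S=s\}$ is the ellipse with foci $\gamma,\beta$ and minor semiaxis
\[B=\sin\pi(a+c)\sin\pi(c-a)\sinh s.\]
The tangent to $\Gamma$ with outer normal $e^{i\psi}$ has distance $d=(\sinh^2\tau+\cos^2\psi)^{1/2}$ from the origin. The product of the distances from the foci of an ellipse to any of its tangents is the square of the minor semiaxis. Hence the level curve does not cross this tangent exactly when
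\[B^2\le(d-\beta\cos\psi)(d-\gamma\cos\psi),\]
and it touches the tangent in the case of equality. With $v=(d-\cos\psi)/(d+\cos\psi)$, the right side equals
\[\frac{\sinh^2\tau}v\,(v\cos^2\pi a+\sin^2\pi a)(v\cos^2\pi c+\sin^2\pi c).\]
Here $v$ is a strictly decreasing function of $\cos\psi$ with range $[\tanh^2\frac\tau2,\coth^2\frac\tau2]$. The displayed expression is strictly convex in $v$. So the largest level curve inscribed in $\Gamma$ touches it for only one value of $\cos\psi$, which proves uniqueness.

The minimum over all $v>0$ is $\sinh^2\tau\sin^2\pi(a+c)$, attained at $v_0=\tan\pi a\tan\pi c$. If $a+c\le1/2$, then $v_0\le1$. For $v_0\ge\tanh^2\frac\tau2$ we obtain the first formula for $g_2(c)$. Otherwise the contact point is $\cosh\tau$, which gives the second. Direct substitution gives $g_S(1)=g_1(c)$ and
\[\sin\pi(c-a)\sinh g_1(c)=\frac2{\cot\pi a+\cot\pi c}.\]
This proves (\ref{positive}) in the first case. In the second case both statements in (\ref{positive}) hold, since $g_S(\cosh\tau)>g_S(1)$ and $\sinh\tau>\tanh\frac\tau2>\sqrt{v_0}\ge2/(\cot\pi a+\cot\pi c)$. \quad$\square$

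\bigskip
As $\gamma\uparrow\beta$, uniformly on compact sets not containing $\beta$,
\begin{equation}\label{shrink}
g_{[\gamma,\beta]}(z)=\log\frac4{\beta-\gamma}+\log|z-\beta|+o(1).
\end{equation}
Thus $\kappa(c)\to0$ as $c\downarrow a$. The bound in (\ref{positive}) decreases to $\tan\pi a$ as $c\downarrow a$. Together with the continuity of $\kappa(c)$, this proves the assertions on $\kappa^*$ made before Theorem~\ref{t2}.

We now turn to arbitrary weights. Call a function \emph{admissible} if it has the form
\[V(z)=\text{constant}-\int\log|z-x|\,d\mu(x)\]
with a finite measure $\mu\ge0$ on $I$, and satisfies $V\le1$ on $\mathbb C$ and $V\le0$ on $\Gamma$. For each interval $S\subset I$, the function $V_S:=1-g_S/\min_\Gamma g_S$ is admissible.

\begin{lem}\label{l6}
For any interval $I=[\alpha,\beta]\subset(-1,1)$ and any admissible $V$,
\[V(1)\le\sup_{\alpha\le\gamma<\beta}V_{[\gamma,\beta]}(1).\]
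If $\alpha+\beta\ge0$, the same bound holds for $V(-1)$.
\end{lem}

\noindent{\bf Proof.} Put $t(\gamma)=1-V_{[\gamma,\beta]}(1)$. By (\ref{shrink}), $t(\gamma)\to1$ as $\gamma\uparrow\beta$. Suppose first that $t(\gamma)\ge1$ on $[\alpha,\beta)$. Then (\ref{shrink}) provides $\zeta\in\Gamma$ with $|\zeta-\beta|\le1-\beta$. Hence $|\zeta-x|\le1-x$ on $I$, and $V(1)\le V(\zeta)\le0$, as required.

Otherwise $t(\cdot)$ attains a minimum $t\in(0,1)$ at some $\gamma\in[\alpha,\beta)$. Let $S=[\gamma,\beta]$ and $g=g_S$, and let $\zeta$ minimize $g$ on $\Gamma$, so that $g(1)=tg(\zeta)$. Denote by $G(x,z)$ the Green function of the complement of $S$, set to zero for $x\in S$, and by $\omega_z$ the harmonic measure on $S$ seen from $z$. The balayage formula
\[\int\log|x-s|\,d\omega_z(s)=\log|x-z|+G(x,z)-g(z)\]
and the equality $g(1)=tg(\zeta)$ give
\begin{equation}\label{dual}
V(1)-tV(\zeta)=\int V\,d(\omega_1-t\omega_\zeta)+\int_{[\alpha,\gamma)}\big(G(x,1)-tG(x,\zeta)\big)\,d\mu(x).
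\end{equation}
We show that $\omega_1-t\omega_\zeta\ge0$ and that the last integrand is nonpositive. Since $V\le1$ and $V(\zeta)\le0$, this gives $V(1)\le1-t$.

Put $\chi_z(x)=\re\big(\sigma(z)/(z-x)\big)$. This is the density of $\omega_z$ with respect to the arcsine law on $S$. Differentiating $G(x,z)=\log\big|(1-\Phi(x)\overline{\Phi(z)})/(\Phi(x)-\Phi(z))\big|$ in $x$, and the definition of $g$ in $\gamma$, we obtain
\begin{equation}\label{green}
G(x,z)=\int_x^\gamma\frac{\chi_z(s)}{|\sigma(s)|}\,ds,\qquad\frac{\partial}{\partial\gamma}g_{[\gamma,\beta]}(z)=\frac{\chi_z(\gamma)}{\beta-\gamma}.
\end{equation}
The first formula holds for $x<\gamma$ and $z\notin[x,\beta]$.

Set $\chi=\chi_1-t\chi_\zeta$. By the uniqueness in Lemma~\ref{l5}, $\min_\Gamma g_{[\gamma,\beta]}$ is differentiable in $\gamma$, and its derivative can be computed with $\zeta$ held fixed. Hence $t'(\gamma)=\chi(\gamma)/((\beta-\gamma)g(\zeta))$, and minimality gives
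\begin{equation}\label{foc}
\chi(\gamma)\ge0,\quad\text{with equality if }\gamma>\alpha.
\end{equation}
If $\zeta=-\cosh\tau$, then $\chi_\zeta>0$ on $I$, and $\chi_1/\chi_\zeta$ is a positive multiple of the increasing function $(x-\zeta)/(1-x)$. By (\ref{foc}), $\chi\ge0$ on $S$ and $\chi\le0$ on $[\alpha,\gamma)$. Both required signs follow.

For any other $\zeta$, write
\[\chi(x)=\frac{\mathcal N(x)}{(1-x)|\zeta-x|^2},\]
where $\mathcal N$ is a real polynomial of degree at most two and $\mathcal N(1)>0$. Letting $x\to-\infty$ in (\ref{green}) gives
\begin{equation}\label{zero}
\int_{-\infty}^\gamma\frac{\chi(s)}{|\sigma(s)|}\,ds=g(1)-tg(\zeta)=0.
\end{equation}
So $\mathcal N$ takes both signs on $(-\infty,\gamma)$. If it were also negative somewhere in $(\gamma,1)$, then $\mathcal N(\gamma)\ge0$ would make it concave and force $\mathcal N(1)<0$. Therefore $\chi\ge0$ on $S$. If $\gamma>\alpha$, the zeros of $\mathcal N$ are $\gamma$ and some $x_*<\gamma$. Then $\chi$ is negative on $(x_*,\gamma)$ and positive on $(-\infty,x_*)$. By (\ref{zero}), $\int_x^\gamma\chi/|\sigma|\le0$ for every $x<\gamma$, which is the required sign of the last integrand in (\ref{dual}). This proves the first assertion.

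By reflection, $V(-1)$ is at most the supremum of $V_S(-1)$ over the intervals $S=[\alpha,\gamma]\subset I$. Assume $\alpha+\beta\ge0$. If $S$ has a nonnegative midpoint, then $V_S(-1)\le V_S(1)$. If not, then $-S\subset I$ and $V_S(-1)=V_{-S}(1)$. The first assertion, applied to $V_S$ or $V_{-S}$, completes the proof. \quad$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{t1}.} We begin with (iii). The point $z_0=\cosh(\tau_0+i\phi_0)$ is nonreal. From $\cos\phi_0=\beta\cosh\tau_0$ and $\sinh^2\tau_0=(1-\beta)/(1+\beta)$ we get
\[|z_0-\beta|^2=(1-\beta^2)\sinh^2\tau_0=(1-\beta)^2.\]
Thus $|z_0-x|\le1-x$ and $|z_0+x|\le1+x$ for $|x|\le\beta$, so $\A(\pm z_0)\ge\A(\pm1)$. By Lemma~\ref{l1}, $|\C(z_0)|+|\C(-z_0)|\gtrsim p$. Now (iii) follows from (\ref{biaslow}) with $s=\tau_0$ and $\phi=\phi_0,\phi_0+\pi$.

If $\sinh\tau\le\tan\pi a$, the four sequences in (iii) are allowed in $\F$. By Lemma~\ref{l3}(b) with $\delta_n=1$, consistency would give $\lambda(\varphi)\to0$ for all four, contradicting (iii). This proves necessity in (i).

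Suppose that the inequality in (ii) fails and that the weights are balanced on $[a,b]$. By Lemma~\ref{l5}, some $\zeta\in\Gamma$ satisfies $g_I(\zeta)\le g_I(1)$. It is nonreal, because $g_I(\pm\cosh\tau)>g_I(1)$. By Lemma~\ref{l3}(b) and (\ref{biaslow}), consistency would give $p=O(\log n)$ and $\C(\zeta)\to0$. This contradicts (\ref{ballow}).

Sufficiency follows from (\ref{positive}) and Theorem~\ref{t2}(i), proved next. Take $c$ close to $a$ for (i), and $c=b$ for (ii). These weights and orders satisfy $(W)$ with at most two blocks. \quad$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{t2}.} Write $g_1=g_1(c)$ and $g_2=g_2(c)$. Lemma~\ref{l4} and (\ref{biasup}), with $\tau'$ arbitrarily close to $\tau$, give
\[\|\lambda\|_2\le n^{-1/2}e^{pg_1+o(p)},\qquad\sup_{\F}|\lambda(\varphi)|\le e^{-p(g_2-g_1)+o(p)}.\]
For the order in (i), both bounds equal $n^{-\kappa(c)/2+o(1)}$. Lemma~\ref{l3}(a) proves (i).

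Now suppose that $(W)$ holds and that $\widehat\nu$ achieves $\kappa>0$. By Lemma~\ref{l3}(b) and (\ref{biaslow}), $p=O(\log n)$ and
\begin{equation}\label{necessary}
|\C(z)|\le\frac{\|\lambda\|_1}{|\im z|}\lesssim\frac{n^{(1-\kappa)/2}}{|\im z|},\qquad\max_\Gamma|\C|\lesssim n^{-\kappa/2}.
\end{equation}
For (ii), fix $0<\varepsilon<g_1$. Apply (\ref{ballow}) at a nonreal point with $g<\varepsilon$ and at a nonreal point of $\Gamma$ with $g<g_2+\varepsilon$. Then (\ref{necessary}) gives
\[p(g_1-\varepsilon)\le\frac{1-\kappa}2\log n+O(1),\qquad p(g_2-g_1+\varepsilon)\ge\frac\kappa2\log n-O(1).\]
Eliminating $p$ and letting $\varepsilon\downarrow0$, we obtain $\kappa g_1\le(1-\kappa)(g_2-g_1)$. This is $\kappa\le\kappa(c)$.

For (iii), apply Lemma~\ref{l1} with $S=I$ and set
\[V_n(z)=\kappa+\frac{2\log\A(z)}{\log n}=\kappa+\frac{2\log A}{\log n}-\int\log|z-x|\,d\mu_n(x),\]
where $\mu_n$ gives mass $2/\log n$ to each zero of $P$, counted with multiplicity. The total masses are bounded, since $p=O(\log n)$. The numbers $\log A/\log n$ are bounded below by Lemma~\ref{l1}(b), and above by Lemma~\ref{l1}(a) and (\ref{necessary}) at $z=i$. Along a subsequence these numbers converge and $\mu_n$ converges weakly. Then $V_n$ converges off $I$ to a function $V$ of the form required for admissibility.

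Lemma~\ref{l1}(a) and (\ref{necessary}) give $V\le1$ at nonreal points and $V\le0$ at the nonreal points of $\Gamma$. By lower semicontinuity, $V$ is admissible. Lemma~\ref{l1}(b) gives $\max\{V(1),V(-1)\}\ge\kappa$. Lemmas~\ref{l5} and~\ref{l6} bound this maximum by $\kappa^*$. \quad$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{t3}.} We insert into $\C$ zeros that Lemma~\ref{l1} forbids for WLS. Let $\lambda$ be the OLS coefficients on $[a,c]$, of an even order $p$ with $p\to\infty$ and $p=O(\log n)$. We keep the notation of Lemma~\ref{l4}. Given a polynomial $\Pi_0$ and $\eta>0$ with $\eta\deg\Pi_0\le1$, put
\[\Pi(z)=\Big(\Pi_0(z)\overline{\Pi_0(\bar z)}\Big)^{\lfloor\eta p/2\rfloor},\qquad\Psi(z)=\frac\eta2\log|\Pi_0(z)\Pi_0(\bar z)|-g(z).\]
Suppose that $\Psi(1)>\max_\Gamma\Psi$. Since $\Psi$ is subharmonic off $S$, this implies $\max_S\Psi\ge\Psi(1)$. Define
\[\check\lambda_j=\Pi(x_j)\lambda_j/Z,\qquad Z=\lambda(\Pi\ell).\]
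As $\deg\Pi\le p$, we have $\lambda(\Pi)=0$ and $\sum_j\Pi(x_j)\lambda_j/(z-x_j)=\Pi(z)\C(z)$. Hence $Z=-\int_{|s|>1}\Pi\C\rho$. The integrand has constant sign, by Lemma~\ref{l1}(c) and because $\Pi\ge0$ on $\mathbb R$. Restricting the integral to a small interval to the right of 1 and using Lemmas~\ref{l1}(c) and~\ref{l4}, we get $|Z|\ge e^{p\Psi(1)-o(p)}/\Lambda_p$.

Thus $\check\lambda(1)=0$ and $\check\lambda(\ell)=1$. Inequality (\ref{biasup}) holds for arbitrary coefficients, and $e^\Psi$ is continuous. Lemma~\ref{l4} therefore yields
\[\|\check\lambda\|_2\le n^{-1/2}e^{p(\max_S\Psi-\Psi(1)+o(1))},\qquad\sup_{\F}|\check\lambda(\varphi)|\le e^{p(\max_\Gamma\Psi-\Psi(1)+o(1))}.\]
Choose $p\sim\log n/(2(\max_S\Psi-\max_\Gamma\Psi))$. By Lemma~\ref{l3}(a), $\check\nu$ achieves every positive number below
\begin{equation}\label{better}
1-\frac{\max_S\Psi-\Psi(1)}{\max_S\Psi-\max_\Gamma\Psi}>0.
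\end{equation}

If $\kappa^*>0$, choose $c$ with $\kappa(c)=\kappa^*$, let $\zeta$ minimize $g$ on $\Gamma$, and take $\Pi_0(z)=z-\zeta$. As $\eta\downarrow0$, we have $\Psi(1)=-g_1(c)+O(\eta)$ and $\max_S\Psi=O(\eta)$. On the other hand, for every $B>0$,
\[\max_\Gamma\Psi\le-g_2(c)-B\eta\]
for all sufficiently small $\eta$. Indeed, $\frac12\log|\Pi_0(z)\Pi_0(\bar z)|\le-B$ in a neighbourhood of $\{\zeta,\bar\zeta\}$, and by Lemma~\ref{l5}, $g-g_2(c)$ has a positive lower bound on the rest of $\Gamma$. For large $B$ and small $\eta$, we thus have $\Psi(1)>\max_\Gamma\Psi$, and (\ref{better}) exceeds $1-g_1(c)/g_2(c)=\kappa^*$.

If $\kappa^*=0$, it is enough to arrange $\Psi(1)>\max_\Gamma\Psi$. The map $z\mapsto1/(z-\beta)$ sends $\Gamma$ and its exterior, including infinity, onto a closed Jordan domain that does not contain $1/(1-\beta)$. By Runge's theorem, there is a polynomial $\Pi_1$ of some degree $k\ge1$ with $|\Pi_1|\le1$ on this domain and $|\Pi_1(1/(1-\beta))|\ge e$. Take $\Pi_0(z)=(z-\beta)^k\Pi_1(1/(z-\beta))$ and $\eta=1/k$. For $z\in\Gamma$,
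\[\Psi(1)-\Psi(z)\ge\frac1k+\log\frac{1-\beta}{|z-\beta|}+g(z)-g(1).\]
By (\ref{shrink}), the right side tends uniformly to $1/k$ as $c\downarrow a$. A fixed $c$ sufficiently close to $a$ completes the construction. \quad$\square$

\bigskip\noindent
{\bf Remark.} Apart from Lemma~\ref{l3}, whose stochastic arguments do not use $a+b\le1/2$, the proofs depend on $\ell$ only through (\ref{pick}) and the bounds $0<\rho\le1/2$. Up to a sign, these are preserved by $x\mapsto-x$, as are the bounds on $|\theta_k|$. Hence, for $0<a<b<1/2$ with $a+b>1/2$, the three theorems hold with $(a,b)$ replaced by $(1/2-b,1/2-a)$ in the formulas and with the weights reflected by $u\mapsto1/2-u$.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item AL-Najafi, A., Stach\'o, L. L., Viharos, L., 2021. Regression estimators for the tail index. \emph{Acta Sci. Math. (Szeged)} 87.
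\item AL-Najafi, A., Viharos, L., 2020. Weighted least squares estimators for the Parzen tail index. arXiv:2002.12631.
\item Carpentier, A., Kim, A. K. H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item Demanet, L., Townsend, A., 2019. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\item Hall, P., Welsh, A. H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Hill, B. M., 1975. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.
\item Holan, S. H., McElroy, T. S., 2010. Tail exponent estimation via broadband log density-quantile regression. \emph{J. Statist. Plann. Inference} 140, 3693--3708.
\item Parzen, E., 1979. Nonparametric statistical data modeling. \emph{J. Amer. Statist. Assoc.} 74, 105--121.
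\item Parzen, E., 2004. Quantile probability and statistical data modeling. \emph{Statist. Sci.} 19, 652--662.
\item R\'enyi, A., 1953. On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4, 191--231.
\item Saff, E. B., Totik, V., 1997. \emph{Logarithmic Potentials with External Fields}. Springer, Berlin.
\item Stahl, H., Totik, V., 1992. \emph{General Orthogonal Polynomials}. Cambridge University Press, Cambridge.
\item Walsh, J. L., 1935. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. Amer. Math. Soc. Colloq. Publ. 20.
\end{list}

\end{document}
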